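# Limits of Event-Triggered Control with a Per-Step Silence Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar linear plant with gain $a$ and i.i.d. log-concave disturbances. At each step the observer either sends one of $M$ packets over a noiseless channel or stays silent. Khina et al. proposed a greedy Lloyd–Max policy in which silence has probability at least $\delta$ given the past symbols. We determine how far this policy can be improved when $1/(M+1)<\delta<1$. Under the same per-step constraint, the mean squared estimation error of every policy at time $t$ is at least of order $\sum_{j<t}(a^2\kappa)^j$, where $\kappa=\delta^3+(1-\delta)^3/M^2$. The greedy policy attains this bound up to a factor that depends only on $M$ and $\delta$. Mean-square stability is therefore governed by the Rényi entropy of order three. If only the average transmission rate is constrained, an occasional override lets the greedy policy reach the Shannon threshold. This lowers the rate needed for stability by a factor that is unbounded as $|a|\downarrow1$. We also prove the conjecture of Khina et al. that their three-cell constrained Lloyd–Max algorithm converges to the minimal distortion for every log-concave density.

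## I. Introduction

A sensor that shares a network or runs on a battery should transmit rarely. It need not be uninformative in the meantime, since a controller that knows the triggering rule also learns from the absence of a packet.

For links that carry a packet at every step, the rate needed for stability is known [2], [5], and information-theoretic arguments bound the quadratic cost from below [3], [4]. For links with a free silent symbol, Pearson et al. [6] found the stability threshold of undisturbed plants. It is the largest Shannon entropy compatible with the fraction of transmissions. Khojasteh et al. [7] obtained related limits for timing channels.

Khina et al. [1] addressed the cost of a stochastic plant. They showed that the conditional density of the state stays log-concave, so that Lloyd–Max quantization is greedily optimal. To operate below one bit per sample, they required the silent cell of each quantizer to have a prescribed minimal probability. They conjectured that the resulting constrained iteration is globally optimal for a single step. The closed loop was evaluated numerically, without a stability guarantee or a matching converse.

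In this work, we settle both the single-step and the closed-loop questions. The model is given in Sec. II. In Sec. III we prove the conjecture, by showing that the distortion is convex in the cell probabilities.

In Sec. IV we prove a lower bound for all policies that obey the per-step constraint, and show that the greedy policy meets it up to a constant factor. The bound has the form of the entropy-power bounds of [2]–[4], with Shannon entropy replaced by the smaller Rényi entropy of order three. It thus diverges for plants on which those bounds are finite. Thresholds that depend on the moment are familiar from noisy and time-varying channels [8], [9], and Rényi entropies are familiar from high-resolution quantization [10]. Here the channel is noiseless and time-invariant, and the loss comes from the constraint itself.

In Sec. V we show that the loss in the stability threshold disappears if the constraint is occasionally lifted. Sec. VI gives numerical values, and Sec. VII concludes.

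## II. Problem Setup

The plant is
$$X_{t+1}=aX_t+W_t+U_t,\qquad X_0=U_0=0,$$
where the $W_t$ are i.i.d. with a zero-mean log-concave density $f_W$ of variance $\sigma_W^2$. At time $t\ge1$ the observer selects a symbol $\ell_t\in\{\varnothing,1,\dots,M\}$ as a function of $X_1,\dots,X_t$. The symbol $\varnothing$ is silence. The action $U_t$ is a function of $\ell^t=(\ell_1,\dots,\ell_t)$. We allow any $M\ge1$; the setting of [1] is $M=2$.

Let $N=M+1$ and $\rho=1-\delta$. Unless stated otherwise, $1/N<\delta<1$.

**Definition 1 (Silence constraints).** A policy obeys the *per-step constraint* if $\Pr(\ell_t=\varnothing\mid\ell^{t-1})\ge\delta$ almost surely for all $t$. It obeys the *average constraint* if $\limsup_T\frac1T\sum_{t\le T}\Pr(\ell_t\ne\varnothing)\le\rho$.

A policy is *stabilizing* if $\sup_t\mathbb E X_t^2<\infty$. Put $\hat X_t=\mathbb E[X_t\mid\ell^t]$ and $D_t=\mathbb E(X_t-\hat X_t)^2$. A stabilizing policy has bounded $D_t$. The converse holds when $U_t=-a\hat X_t$.

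Consider also the average-stage cost $\bar J_T$ of [1], with positive state weights and nonnegative control weights. By control–estimation separation [1, Lem. 1], [3],
$$\bar J_T\ge \bar J_T^\circ+\frac1T\sum_{t<T}g_tD_t. \tag{1}$$
Here $\bar J_T^\circ$ is the optimal cost without a channel, and the $g_t\ge0$ do not depend on the policy. Equality holds when the LQR gains are applied to $\hat X_t$.

Define
$$\pi=\Big(\delta,\frac\rho M,\dots,\frac\rho M\Big),\qquad \kappa_r=\sum_i\pi_i^{1+r},\qquad \kappa=\kappa_2,\qquad \theta=a^2\kappa,\qquad \Gamma_t=\sum_{j=0}^{t-1}\theta^j .$$
Thus $-\frac12\ln\kappa$ is the Rényi entropy of order three of $\pi$. Since $\pi$ is not uniform, the power mean $\kappa_r^{1/r}$ is strictly increasing in $r>0$ and exceeds $1/N$. As $r\downarrow0$ it tends to $e^{-H(\pi)}$, where $H$ is Shannon entropy in nats.

## III. Constrained Quantizer Design

### A. Quantile Coordinates

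For a log-concave density $f$, let $Q$ be its quantile function and $\sigma$ its standard deviation. Put $\psi=f\circ Q=1/Q'$ and $L=1/\sup f$.

An interval $J=(u,v)\subseteq(0,1)$ represents the cell $(Q(u),Q(v))$, whose probability is $|J|$. The conditional law on this cell has quantile function $Q_J(s)=Q(u+s|J|)$. We write $\sigma(J)$ and $L(J)=|J|/\sup_J\psi$ for its parameters, and set $d(J)=\min\{u,1-v\}$.

**Assertion 1 (Standard facts; see [13], [14]).**

- (a) Log-concavity is preserved by invertible affine maps, truncation to an interval, and convolution.
- (b) Every bounded density has $\sigma\ge L/\sqrt{12}$. A log-concave density also has $\sigma\le L$.
- (c) For a log-concave density, $\psi$ is concave. Hence $Q'$ is convex, $\psi(s)/s$ is nonincreasing, and $\psi(s)/(1-s)$ is nondecreasing.
- (d) The quantile functions of the log-concave laws with mean zero and variance one form a compact subset of $L^2(0,1)$.
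- (e) The quantile functions of $Y$ and $Y+W$ are within $(\mathbb EW^2)^{1/2}$ of each other in $L^2(0,1)$.

Part (c) gives
$$|J|L\le L(J)\le L,\qquad \sup_J\psi\le\Big(1+\frac{|J|}{d(J)}\Big)\inf_J\psi. \tag{2}$$

**Definition 2 (Greedy quantizer).** Partition $(0,1)$ into consecutive intervals $J_0,\dots,J_M$ of lengths $p_0,\dots,p_M$. The distortion is $D=\sum_ip_i\sigma(J_i)^2$. A *greedy quantizer* minimizes $D$ subject to $\max_ip_i\ge\delta$.

**Lemma 1 (Convexity).** For a log-concave density, $D$ is a convex function of $(p_0,\dots,p_M)$.

*Proof.* Consider a cell $(u,v)$ with $0<u<v<1$, probability $p$ and centroid $c$. Put $y=c-Q(u)$ and $x=Q(v)-c$. Its contribution $E=\int_u^v(Q-c)^2$ satisfies
$$\partial_uE=-y^2,\qquad \partial_vE=x^2. \tag{3}$$
Since $\partial_uc=y/p$ and $\partial_vc=x/p$, half the Hessian form of $E$ in the direction $(\xi,\zeta)$ is
$$\frac{y\xi^2}{\psi(u)}+\frac{x\zeta^2}{\psi(v)}-\frac{(y\xi+x\zeta)^2}{p}.$$
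By Cauchy–Schwarz, this is nonnegative if $y\psi(u)+x\psi(v)\le p$. Integration by parts gives
$$y\psi(u)+x\psi(v)-p=\int_u^v(Q-c)\psi'\le0,$$
because $Q-c$ is increasing with zero integral and $\psi'$ is nonincreasing. Convexity extends to $0\le u\le v\le1$ by continuity. Summing over the cells completes the proof. ∎

The inequality $y\psi(u)+x\psi(v)\le p$ is the classical ingredient of uniqueness proofs for unconstrained quantizers [11], [12]. Those works show that, for a log-concave density, the Lloyd–Max iteration converges to the unique optimal quantizer.

### B. Global Convergence

**Algorithm 1 (Constrained Lloyd–Max for $M=2$ [1, Alg. 3]).** Each iteration below is run to convergence.

1. Run the unconstrained three-cell iteration. Stop if some cell has probability at least $\delta$.
2. Fix the left cell to have probability $\delta$, and run the two-cell iteration on the remainder. Do the same for the right cell.
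3. Starting from any three nonempty cells, alternate two updates. First set the reproduction points to the centroids. Then choose the best partition for these points whose middle cell has probability at least $\delta$.
4. Return the best of the three candidates from Steps 2 and 3.

In [1], the partition update of Step 3 is written out through its KKT conditions and boundary cases; we read the constraint there as applying to the middle cell. If an outer cell becomes empty, its reproduction point is the corresponding endpoint of the support.

**Theorem 1.** For every log-concave density and every initialization, the distortion of Algorithm 1 converges to that of a greedy quantizer.

*Proof.* If Step 1 stops, its output is optimal by [11], [12]. Otherwise, take any partition with $p_0\ge\delta$. The segment joining it to the unconstrained optimum meets $\{p_0=\delta\}$, and by Lemma 1 the distortion there is no larger. Step 2 is therefore optimal among partitions with $p_0\ge\delta$, again by [11], [12]. The same holds for $p_2\ge\delta$.

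It remains to treat Step 3. Write $z=(u,v)$ for the middle cell, and let $\Delta=\{u\ge0,\ u+\delta\le v\le1\}$. For fixed points $c_0<c_1<c_2$, the distortion $D(z;c)$ has derivatives
$$\partial_u=(c_1-c_0)\big(2Q(u)-c_0-c_1\big),\qquad \partial_v=(Q(v)-c_1)^2-(Q(v)-c_2)^2. \tag{4}$$
Let $z_k=(u_k,v_k)\in\Delta$, $k\ge1$, be the iterates, and let $c^k$ be their centroids. Constants in this proof may depend on the density and on $\delta$.

We first show that $Q(u_k)$ is bounded below. Suppose $Q(0+)=-\infty$. Then $\partial_u\to-\infty$ as $u\downarrow0$, so no iterate has $u_k=0$. The middle centroid $c_1^k$ is bounded, since its cell has probability at least $\delta$. Also $c_1^k-c_0^k\ge\delta L/2$, since $Q'\ge L$.

Suppose $u_{k+1}\le\rho/2$. If the constraint is slack at $z_{k+1}$, optimality gives $\partial_u\ge0$. If it is tight, the direction $(1,1)$ is feasible, so
$$\partial_u\ge-\partial_v\ge-\big(Q(u_{k+1}+\delta)-c_1^k\big)^2\ge-C.$$
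In both cases (4) yields $2Q(u_{k+1})\ge c_0^k-C$. For $u\le1/2$, the centroid of $(0,u)$ is
$$Q(u)-\frac1u\int_0^u\frac{s}{\psi(s)}\,ds\ \ge\ Q(u)-\frac1{2\psi(1/2)},$$
and this centroid increases with $u$. Hence
$$Q(u_{k+1})\ge\tfrac12\min\{Q(u_k),Q(1/2)\}-C.$$
After enlarging $C$, this also holds when $u_{k+1}>\rho/2$. So $Q(u_k)$ is bounded below. By symmetry, $Q(v_k)$ is bounded above.

Fix an interior point $z$ of $\Delta$. The point $z$ and all iterates lie in a compact convex set on which the thresholds and centroids are bounded and uniformly continuous. By (3), $D(\cdot\,;c^k)$ and $D$ have the same value and gradient at $z_k$. For $0<\tau<1$, Lemma 1 therefore gives
$$D(z_{k+1})\le D\big(z_k+\tau(z-z_k);c^k\big)\le(1-\tau)D(z_k)+\tau D(z)+\tau\omega(\tau),$$
where $\omega$ does not depend on $k$ and $\omega(\tau)\to0$ as $\tau\downarrow0$. The sequence $D(z_k)$ is nonincreasing, so its limit is at most $D(z)+\omega(\tau)$. Letting $\tau\downarrow0$ and minimizing over $z$ completes the proof. ∎

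## IV. Control under the Per-Step Constraint

### A. Lower Bound

We call the density of $X_t$ given $\ell^{t-1}$ the *prior*, and denote its parameters by $\sigma_t$ and $L_t$.

**Theorem 2.** Every policy that obeys the per-step constraint satisfies
$$D_t\ge\frac{\rho\,(\kappa-\kappa_1^2)}{48M}\,\sigma_W^2\,\Gamma_t\qquad\text{for all }t\ge1 .$$

*Proof.* Scale so that $\sup f_W=1$, which gives $\sigma_W\le1$. Let $p_i=\Pr(\ell_t=i\mid\ell^{t-1})$. Whatever the encoder, conditioning on $\ell_t=i$ multiplies the prior by at most $1/p_i$. The supremum of a convolution is at most that of either density. Hence
$$L_{t+1}\ge\max\{1,\ |a|\,p_{\ell_t}L_t\},\qquad D_t\ge\frac1{12}\,\mathbb E\Big[L_t^2\sum_ip_i^3\Big]\ge\frac\kappa{12}\,\mathbb EL_t^2 . \tag{5}$$

Put $\nu=\rho/M<1/2$, $\beta=\kappa_1/\sqrt\kappa<1$ and $c_*=\nu(1-\beta^2)/4$. It suffices to prove $\mathbb EL_t^2\ge c_*\Gamma_t$. If $\sqrt\theta\le(1+\beta)/2$, then $c_*\Gamma_t\le1\le L_t^2$. So assume $\sqrt\theta>(1+\beta)/2$, which implies $|a|\ge1/2$.

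Let $\varphi(x)=x^2-\nu x$, $A=|a|L_t\ge1/2$ and $h(p)=p\,\varphi(Ap)$. For $p\ge0$ and $q\ge\nu$,
$$h(p)-h(q)-h'(q)(p-q)=(p-q)^2\big(A^2(p+2q)-\nu A\big)\ge0.$$
In particular, $h'(\delta)\ge h'(\nu)$. Taking $q=\pi_i$ and summing gives
$$\sum_ih(p_i)\ge\sum_ih(\pi_i)+\big(h'(\delta)-h'(\nu)\big)(p_\varnothing-\delta)\ge\sum_ih(\pi_i).$$
Moreover, $\varphi(y)\ge\varphi(x)$ whenever $0\le x\le y$ and $y\ge1$. Thus (5) yields
$$\mathbb E[\varphi(L_{t+1})\mid\ell^{t-1}]\ge\sum_ih(\pi_i)=\theta\varphi(L_t)+\nu(\theta-\beta\sqrt\theta)L_t\ge\theta\varphi(L_t)+c_* .$$
Since $\varphi(L_1)=1-\nu\ge c_*$, induction gives $\mathbb EL_t^2\ge\mathbb E\varphi(L_t)\ge c_*\Gamma_t$. ∎

### B. Greedy Successive Refinement

To match this bound, we first apply greedy quantizers repeatedly to a single sample. In this subsection and in Lemma 5 we also allow $\delta=1/N$, which is unconstrained Lloyd–Max quantization.

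Call a density *$\eta$-flat* if $\psi\ge(1-\eta)\sup\psi$ on $[\eta,1-\eta]$.

**Lemma 2.** There is $b=b(M,\delta)>0$ such that every greedy cell of every log-concave density has probability at least $b$. For each $\varepsilon>0$ there is $\eta>0$ such that the greedy cell probabilities of any $\eta$-flat log-concave density are within $\varepsilon$ of a permutation of $\pi$.

*Proof.* The distortion is jointly continuous in $Q\in L^2$ and the cell probabilities, and the feasible set is compact and does not depend on $Q$. Hence limits of greedy quantizers are greedy. By Assertion 1(d), the pairs consisting of a standardized $Q$ and a greedy quantizer for it form a compact set.

No greedy cell is empty. Otherwise we could lower $D$ by splitting a non-silent cell, or by splitting the silent cell if it has probability one. Compactness now gives $b$.

A limit of standardized $\eta$-flat quantile functions with $\eta\to0$ is affine. For affine $Q$ we have $D=\sigma^2\sum_ip_i^3$, whose constrained minimizers are the permutations of $\pi$. ∎

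Interior cells soon become flat. The two extreme cells need not, and the next lemma controls them.

**Lemma 3 (Tail cell).** Let $f$ be log-concave, nonuniform, and nonincreasing on its support. Let $m_0$ be the distance from the left end of the support to the mean. For a greedy quantizer, let $q$ be the probability of the last cell, and $m$ the distance from the left end of that cell to its centroid. Then
$$q\le1/N,\qquad qm^2\le m_0^2/N^2 .$$

*Proof.* We first order the cells. Rescale the union of two adjacent cells to $(0,1)$. Its quantile function $Q$ is convex; let $\bar Q$ be its mean. Splitting at $s$ reduces the variance by $B(s)^2/(s(1-s))$, where $B(s)=\int_s^1(Q-\bar Q)\ge0$. For $s<1/2$,
$$B(1-s)-B(s)=-\int_s^{1-s}(Q-\bar Q)\ge0,$$
because $Q(w)+Q(1-w)$ is nonincreasing on $(0,1/2]$. Equality forces $Q$ to be affine.

So a greedy cell can be less probable than its right neighbor only if $f$ is constant on both, and then their probabilities can be exchanged at no cost. This never involves the last cell, since a nonincreasing log-concave density that is constant on a terminal interval is uniform. We may thus assume $p_0\ge\dots\ge p_M=q$. In particular $q\le1/N$ and $p_0\ge\delta$.

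Let $\tau_0<\dots<\tau_M$ be the left ends of the cells, and put $f_i=f(\tau_i+)$. Let $y_i$ and $x_i$ be the distances from the $i$th centroid to the left and right ends of its cell. Moving any threshold slightly to the right is feasible, so (3) gives $x_i\ge y_{i+1}$. The centroid condition and the monotonicity of $f$ give $f_iy_i^2\ge f_{i+1}x_i^2$ for $i<M$. Therefore
$$y_i\sqrt{f_i}\ \ge\ x_i\sqrt{f_{i+1}}\ \ge\ y_{i+1}\sqrt{f_{i+1}}\ \ge\dots\ge\ m\sqrt{f_M}.$$
Log-concavity, Jensen's inequality and $x_i+y_i\ge2\sqrt{x_iy_i}$ now yield
$$\int_{\tau_i}^{\tau_{i+1}}\sqrt f\ \ge\ (x_i+y_i)(f_if_{i+1})^{1/4}\ \ge\ 2m\sqrt{f_M},\qquad i<M. \tag{6}$$

Let $\bar F(x)=\int_x^\infty f$ and $\Pi(x)=\int_x^\infty\bar F$, so that $\Pi(\tau_0)=m_0$ and $\Pi(\tau_M)=qm$. By Assertion 1(c), $\bar F/f$ is nonincreasing. Hence $\Pi\le\bar F^2/f$, which gives both $-(\sqrt\Pi)'\ge\sqrt f/2$ and $\omega:=mf_M/q\le1$. Integrating and using (6),
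$$m_0\ge qm\,(1+M\sqrt\omega)^2 .$$
On $(\tau_0,\tau_M)$ we also have $\bar F\ge qf/f_M$. Together with $q\le1/N$ and $\omega\le1$, this gives
$$m_0\ge qm+(1-q)\frac m\omega\ge\frac mN\Big(1+\frac M\omega\Big).$$
By the arithmetic–geometric mean inequality, $(1+M\sqrt\omega)^2(1+M/\omega)\ge N^3$. Multiplying the two bounds on $m_0$ proves the claim. ∎

A *greedy tree* is obtained by quantizing $f$ greedily, then quantizing its restriction to each cell greedily, and so on, with ties broken arbitrarily. Let $\mathcal T_{n,k}$ be the set of depth-$n$ cells contained in the leftmost or rightmost depth-$k$ cell. Thus $\mathcal T_{n,0}$ contains all depth-$n$ cells. Put $\lambda_r=\max\{\delta^{1+r},N^{-r}\}$. Then $\lambda_r\le\kappa_r$, with strict inequality when $\delta>1/N$.

**Lemma 4.** Let $0<r\le2$, $\gamma_0>\lambda_r$ and $\gamma>\kappa_r$. There is $C=C(M,\delta,r,\gamma_0,\gamma)$ such that every greedy tree of every log-concave density satisfies
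$$\sum_{J\in\mathcal T_{n,k}}|J|\,\sigma(J)^r\le C\gamma_0^k\gamma^{n-k}\sigma^r,\qquad0\le k\le n. \tag{7}$$

*Proof.* We may assume $\gamma_0,\gamma<1$. By Assertion 1(b), we may use the weight $w(J)=|J|L(J)^r$ in place of $|J|\sigma(J)^r$. By (2), the total weight of the children of a cell never exceeds its own weight.

*Extreme cells.* Let $R_k=(1-s_k,1)$ be the rightmost depth-$k$ cell, so that $s_{k+1}\le(1-b)s_k$. Let $u^*\in[0,1]$ maximize the continuous extension of $\psi$. Let $K\le\infty$ be the first $k$ with $1-s_k\ge u^*$.

Take a large constant $k_1$, and suppose $k_1\le k<K-k_1$. Concavity gives $\psi\ge(1-s_k)\psi(u^*)$ on $(1-s_k,u^*)$. Also $1-u^*\le(1-b)^{k_1}s_k$. So the conditional density on $R_k$ is $(1-b)^{k_1}$-flat. The supremum of $\psi$ is the same on $R_k$ and $R_{k+1}$, so Lemma 2 gives
$$\frac{w(R_{k+1})}{w(R_k)}=\Big(\frac{s_{k+1}}{s_k}\Big)^{1+r}\le(\delta+\varepsilon)^{1+r}\le\gamma_0 .$$
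At most $2k_1$ other steps precede $K$, and none of them increases the weight.

For $k\ge K$, the density on $R_k$ is nonincreasing. Its mean distance $m_k$ from the left end lies in $[L(R_k)/2,L(R_k)]$. If it is nonuniform, Lemma 3 shows that one step multiplies $s_km_k^r$ by at most $(N^{-2})^{r/2}(N^{-1})^{1-r/2}\le N^{-r/2-1}$ when the two bounds are combined as
$$q\,(m/m_0)^r=(qm^2/m_0^2)^{r/2}\,q^{1-r/2}\le N^{-r}.$$
If it is uniform, the factor is at most $\delta^{1+r}$. Altogether,
$$w(R_k)\le C\gamma_0^kL^r. \tag{8}$$
The same bound holds for the leftmost cell.

*Interior cells.* Fix $\gamma'\in(\kappa_r,\gamma)$. A non-extreme child $J$ of an extreme cell satisfies $|J|/d(J)\le1/b$. By (2), on every descendant of $J$ at least $k_2$ levels below it, $\psi$ varies by a factor of at most $1+\eta$, where $\eta=(1-b)^{k_2}/b$. The children of such a descendant carry at most $(1+\eta)^r\sum_ip_i^{1+r}$ times its weight. By Lemma 2, this factor is at most $\gamma'$ when $k_2$ is large.

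Group the depth-$n$ cells by their last extreme ancestor, and apply (8) with $\gamma'$ in place of $\gamma_0$. Their total weight is at most $C(n+1)\gamma'^nL^r\le C\gamma^nL^r$. This is (7) for $k=0$. Applying this case inside the two extreme depth-$k$ cells, and then using (8), proves (7) in general. ∎

### C. Greedy Control

**Algorithm 2 (Greedy event-triggered control [1, Alg. 4]).** At time $t$, both terminals compute the prior and a greedy quantizer for it. A most probable cell is labeled $\varnothing$. The observer reports the cell that contains $X_t$, and the controller applies a linear gain to $\hat X_t$.

All priors are log-concave by Assertion 1(a). The errors $D_t$ do not depend on the gains.

**Theorem 3.** There is $C=C(M,\delta)$ such that, for every $a$, every log-concave $f_W$ and every rule for breaking ties, Algorithm 2 satisfies
$$D_t\le C\sigma_W^2\,\Gamma_t\qquad\text{for all }t\ge1 .$$

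Combining Theorems 2 and 3 with (1) gives the following.

**Corollary 1.** Under the per-step constraint, a stabilizing policy exists if and only if
$$a^2\Big(\delta^3+\frac{(1-\delta)^3}{M^2}\Big)<1 .$$
In that case Algorithm 2 with $U_t=-a\hat X_t$ is stabilizing. For every $a$, horizon and choice of weights, Algorithm 2 with the LQR gains minimizes $\bar J_T-\bar J_T^\circ$ under this constraint up to a factor that depends only on $M$ and $\delta$.

To prove Theorem 3, normalize $\sigma_W=1$, so that $\sigma_t\ge1$. If $|a|<1/2$, the inequality $\mathbb E\sigma_{t+1}^2\le a^2\mathbb E\sigma_t^2+1$ suffices. We use only that the disturbances are independent and log-concave with unit variance. Replacing $X_t$ by $(-1)^tX_t$ if necessary, we may therefore assume $a\ge1/2$.

Constants denoted $C_n$ may depend on the block length $n$, and those denoted $C$ may not. Neither depends on $a$ or $f_W$. Write $\mathbb E_t$ for expectation given $\ell^{t-1}$.

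Fix a history $\ell^{t-1}$, and let $Q_t$ be the quantile function of the prior. The next $j$ symbols determine an interval $J\subseteq(0,1)$, obtained by nesting the quantile cells used at times $t,\dots,t+j-1$. Their conditional probability is $|J|$. These intervals form a tree, for which we define $\mathcal P_{n,k}$ as we defined $\mathcal T_{n,k}$. Quantities such as $\sigma(J)$ are computed from $Q_t$.

Let $\|\cdot\|$ be the $L^2(0,1)$ norm modulo constants. Restriction to a greedy cell increases this norm by a factor of at most $b^{-1/2}$. By Assertion 1(e), each disturbance moves the quantile function by at most one. Induction gives
$$\big\|Q_{t+j}-a^j(Q_t)_J\big\|\le C_na^j,\qquad0\le j\le n. \tag{9}$$

**Lemma 5.** Fix $r,\gamma_0,\gamma$ as in Lemma 4. For each $n$ there is $K_n$, independent of $a\ge1/2$ and $f_W$, such that whenever $\sigma_t\ge K_n$, inequality (7) holds for $Q_t$ and $\mathcal P_{n,k}$ with $C$ doubled. Consequently, for every history,
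$$\mathbb E_t\,\sigma_{t+n}^r\le a^{nr}\big(C\gamma^n\sigma_t^r+C_n\big). \tag{10}$$

*Proof.* Suppose there are counterexamples with $\sigma_t\to\infty$. Pass to a subsequence along which the standardized $Q_t$ converge to some $Q$, and all endpoints in the depth-$n$ tree converge. By (9), each prior in the block, centered and divided by $a^j\sigma_t$, converges to the corresponding centered restriction of $Q$. Limits of greedy quantizers are greedy, so the limiting tree is a greedy tree of $Q$. The sums in (7) converge as well, which contradicts Lemma 4.

By (9), $\sigma_{t+n}\le a^n(\sigma(J)+C_n)$. If $\sigma_t\ge K_n$, the case $k=0$ of (7) gives (10). Otherwise $\sigma(J)\le b^{-n/2}K_n$, and (10) is immediate. ∎

Inequality (10) already identifies the stability threshold. To obtain a constant factor, we must also track how far the prior is from uniform. Let $e\le\sigma$ be the $L^2$ distance from $Q$ to the affine functions. Define $e(J)$ and $e_t$ in the same way from $Q_J$ and $Q_t$.

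**Lemma 6.** For every log-concave density and every interval $J$,
$$\frac{e(J)}{\sigma(J)}\le C\,\frac e\sigma\,\min\big\{|J|^{-3/2},\ |J|\,d(J)^{-5/2}\big\},$$
where $C$ is an absolute constant.

*Proof.* By (2) and Assertion 1(b), $\sigma(J)\ge|J|\sigma/\sqrt{12}$. Restriction gives $e(J)\le|J|^{-1/2}e$, which proves the first bound.

For the second, assume $d(J)>0$, and let $h$ be $Q$ minus its best affine approximation. Since $h'$ is convex, its right derivative $h''$ is nondecreasing. Take $s\in J$ and $\tau=d(J)/3$. For $x\in(s,s+\tau)$,
$$\tau^2h''(s)\le h(x+2\tau)-2h(x+\tau)+h(x).$$
Averaging over $x$ and applying Cauchy–Schwarz gives $h''(s)\le4\tau^{-5/2}e$. Second differences to the left of $s$ give $h''(s)\ge-4\tau^{-5/2}e$. Taylor's formula then yields $e(J)\le C|J|^2d(J)^{-5/2}e$. ∎

*Proof of Theorem 3.* Fix $\gamma_0\in(\lambda_2,\kappa)$ and an integer $m$ with $(1-b)^mb^{-5/2}<1$. Choose $\alpha\in(0,1]$ so small that
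$$\xi:=\max\Big\{b^{-3m\alpha/2}\,\frac{\gamma_0}{\kappa},\ \big((1-b)^mb^{-5/2}\big)^\alpha\Big\}<1 .$$
Put $r=2-\alpha$, $n=mk$ and $\Lambda=\max\{\theta^n,1/2\}$. We claim that for a sufficiently large fixed $k$ there is $C_*=C_*(M,\delta)$ with
$$\mathbb E_t\,\sigma_{t+n}^2\le\Lambda\big(\sigma_t^2+C_*\sigma_t^re_t^\alpha+C_*\sigma_t^r\big), \tag{11}$$
$$\mathbb E_t\,\sigma_{t+n}^re_{t+n}^\alpha\le\Lambda\big(\tfrac12\sigma_t^re_t^\alpha+C_*\sigma_t^r\big), \tag{12}$$
$$\mathbb E_t\,\sigma_{t+n}^r\le\Lambda\big(\tfrac12\sigma_t^r+C_*\big). \tag{13}$$
We use repeatedly that $a^{2n}=\kappa^{-n}\theta^n\le C_n\Lambda$.

*Proof of (11).* For a fixed partition, $\sqrt D$ is the $L^2$ distance from $Q$ to the step functions on that partition. Use the feasible partition $\pi$, and split $Q$ into its affine projection and the remainder. This shows that the greedy distortion is at most $(\sqrt\kappa\,\sigma+e)^2\le\kappa\sigma^2+3\sigma e$. Hence
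$$\mathbb E_t\,\sigma_{t+1}^2\le\theta\sigma_t^2+3a^2\sigma_te_t+1 .$$
By (9), $\sigma_{t+j}e_{t+j}\le C_na^{2j}\sigma_t(e_t+1)$ for $j\le n$. Iterating $n$ times gives
$$\mathbb E_t\,\sigma_{t+n}^2\le\theta^n\sigma_t^2+C_na^{2n}(\sigma_te_t+\sigma_t).$$
Since $\sigma_te_t\le\sigma_t^re_t^\alpha$ and $\sigma_t\le\sigma_t^r$, this proves (11).

*Proof of (12).* Choose $\gamma>\kappa$ with $(\gamma/\kappa)^m\xi<1$. Apply Lemma 5 with exponent $2$, and suppose $\sigma_t\ge K_n$. Every depth-$n$ cell has $b^n\le|J|\le(1-b)^n$, and those outside $\mathcal P_{n,k}$ have $d(J)\ge b^k$. Use the first bound of Lemma 6 on $\mathcal P_{n,k}$ and the second elsewhere:
$$\begin{aligned}\sum_J|J|\,\sigma(J)^2\Big(\frac{e(J)}{\sigma(J)}\Big)^\alpha&\le C\sigma_t^re_t^\alpha\Big[b^{-3n\alpha/2}\gamma_0^k\gamma^{n-k}+\big((1-b)^nb^{-5k/2}\big)^\alpha\gamma^n\Big]\\&\le2C\gamma^n\xi^k\,\sigma_t^re_t^\alpha .\end{aligned}$$
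For large $k$, this is at most $\frac14\kappa^n\sigma_t^re_t^\alpha$.

By (9), $\sigma_{t+n}\le a^n(\sigma(J)+C_n)$ and $e_{t+n}\le a^n(e(J)+C_n)$. Since $e(J)\le\sigma(J)\le C_n\sigma_t$ and $\alpha\le1\le r$,
$$\sigma_{t+n}^re_{t+n}^\alpha\le a^{2n}\big(2\sigma(J)^re(J)^\alpha+C_n\sigma_t^r\big).$$
Taking expectations proves (12). If $\sigma_t<K_n$, the left side of (12) is at most $C_na^{2n}$, so (12) holds in that case too.

*Proof of (13).* Apply (10) with $\gamma\in(\kappa_r,\kappa^{r/2})$. We have $a^{nr}\kappa^{nr/2}=\theta^{nr/2}\le2\Lambda$, and $C(\gamma/\kappa^{r/2})^n\le1/4$ for large $n$.

Now define
$$\Phi_t=\sigma_t^2+2C_*\sigma_t^re_t^\alpha+(4C_*^2+2C_*)\sigma_t^r .$$
Inequalities (11)–(13) give $\mathbb E_t\Phi_{t+n}\le\Lambda(\Phi_t+C)$. Since $\Phi_1\le C$,
$$\mathbb E\,\sigma_{1+jn}^2\le C\sum_{i=0}^j\Lambda^i\le C'\,\Gamma_{1+jn}.$$
For $0\le i<n$, (9) gives $\mathbb E\sigma_{t+i}^2\le C_n\theta^i\,\mathbb E\sigma_t^2$, while $\theta^i\Gamma_t\le\Gamma_{t+i}$. The bound therefore extends to all times. Finally, $D_t\le\mathbb E\sigma_t^2$. ∎

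## V. Control under the Average Constraint

The per-step constraint restricts transmissions even when the uncertainty is very large. We now lift it on those occasions only.

**Algorithm 3 (Greedy control with override).** Fix $\delta'\in(\delta,1)$, a block length $n$ and a level $V$. At each time $t=1,n+1,2n+1,\dots$:

1. If $\sigma_t\le V$, run Algorithm 2 with parameter $\delta'$ for $n$ steps.
2. Otherwise, use unconstrained $N$-cell Lloyd–Max quantizers for $n$ steps.

The controller applies $U_t=-a\hat X_t$.

**Theorem 4.** Let $|a|\ge1$. Under the average constraint, a stabilizing policy exists if and only if $\ln|a|<H(\pi)$. In that case Algorithm 3, with suitable parameters, is stabilizing and satisfies $\Pr(\ell_t\ne\varnothing)\le\rho$ at every time $t$.

The threshold is the one found in [6] for undisturbed plants, and it can also be reached by combining block codes with the zooming scheme of [5]. The converse below is the entropy-power argument of [2], [5]. The new assertion is that the threshold is attained by greedy quantizers with an override.

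*Proof. Achievability.* Choose $\delta'>\delta$ whose vector $\pi'$ satisfies $\ln|a|<H(\pi')$. Then choose $r\in(0,1]$ with $|a|^r\kappa_r(\delta')<1$. In particular $|a|<N$. The unconstrained mode corresponds to $\delta=1/N$, for which $\kappa_r=N^{-r}$.

By (10), there are $n$ and $C$, independent of $V$, such that at the start of each block
$$\mathbb E_t\,\sigma_{t+n}^r\le\tfrac12\sigma_t^r+C\ \text{ in both modes},\qquad \mathbb E_t\,\sigma_{t+n}^2\le\tfrac12\sigma_t^2+C\ \text{ in the unconstrained mode}.$$
The first inequality bounds $\mathbb E\sigma_t^r$ at all block starts, uniformly in $V$. By Markov's inequality, we can choose $V$ so that each block is overridden with probability at most $\delta'-\delta$. Then $\Pr(\ell_t\ne\varnothing)\le(1-\delta')+(\delta'-\delta)=\rho$.

In the constrained mode $\sigma_t\le V$, so $\mathbb E_t\sigma_{t+n}^2$ is bounded by a constant. With the second inequality, this bounds $\mathbb E\sigma_t^2$ at block starts, and hence at all times.

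*Converse.* Let $P_t=e^{2h(X_t\mid\ell^{t-1})}$ and $P_W=e^{2h(W_0)}>0$, where $h$ is differential entropy. The conditional entropy-power inequality gives
$$P_{t+1}\ge a^2e^{-2H(\ell_t)}P_t+P_W .$$
A stabilizing policy has $P_t\le B$ for some finite $B>P_W$. Hence $(1-P_W/B)P_{t+1}\ge a^2e^{-2H(\ell_t)}P_t$. Taking logarithms and summing,
$$\liminf_T\frac1T\sum_{t\le T}H(\ell_t)\ge\ln|a|-\tfrac12\ln(1-P_W/B)>\ln|a| .$$
On the other hand, $H(\ell_t)\le\phi(\Pr(\ell_t\ne\varnothing))$, where $\phi(x)=-x\ln(x/M)-(1-x)\ln(1-x)$. The function $\phi$ is concave, and it is increasing on $[0,M/N]$. So the left side is at most $\phi(\rho)=H(\pi)$. ∎

For $1<|a|<N$, let $\rho_{\rm step}$ and $\rho_{\rm avg}$ be the infima of the budgets $\rho$ that permit stabilization under the two constraints.

**Corollary 2.** For $1<|a|<N$ we have $\rho_{\rm avg}<\rho_{\rm step}$. For fixed $M$, as $\mu=\ln|a|\downarrow0$,
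$$\rho_{\rm step}\sim\frac{2\mu}3,\qquad\rho_{\rm avg}\sim\frac{\mu}{\ln(1/\mu)} .$$

*Proof.* The two budgets solve $-\frac12\ln\kappa=\mu$ and $H(\pi)=\mu$, respectively. Both left sides increase with $\rho$, and the first is strictly smaller. As $\rho\downarrow0$, they are asymptotic to $3\rho/2$ and $\rho\ln(1/\rho)$. ∎

**Remark 1.** The gap concerns actual transmissions as well as budgets. If the silent cell of a greedy quantizer has probability above $\delta$, Lemma 1 shows that the quantizer is an unconstrained optimum. By Lemma 2, Algorithm 2 therefore transmits with probability at least $\min\{\rho,b(M,1/N)\}$ at every step.

## VI. Numerical Calculations

The table lists the two thresholds for the one-bit packets of [1], that is, for $M=2$. They hold for every log-concave disturbance.

| Gain $a$ | $\rho_{\rm step}$ | $\rho_{\rm avg}$ | Ratio |
|---|---|---|---|
| 2 | 0.382 | 0.227 | 1.7 |
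| 1.5 | 0.239 | 0.104 | 2.3 |
| 1.2 | 0.115 | 0.0366 | 3.1 |
| 1.01 | 0.00661 | 0.00118 | 5.6 |

The event-triggered example of [1] has $a=1.5$ and Gaussian disturbances. At a budget of $0.15$ bits per sample, $\theta\approx1.384$. The error of Algorithm 2, and of every other policy that obeys the per-step constraint, then grows at least as fast as a constant times $1.38^t$. At the same budget, Algorithm 3 keeps the error bounded.

## VII. Discussion and Future Work

### A. Lower Moments

Suppose $1\le|a|<e^{H(\pi)}$ and $U_t=-a\hat X_t$. For small $r>0$ we have $|a|^r\kappa_r<1$, and (10) shows that Algorithm 2 has $\sup_t\mathbb E|X_t|^r<\infty$. Between the two thresholds, its state is thus bounded in probability although its second moment diverges. Simulated trajectories may therefore fail to reveal the instability.

### B. Packet Size

Since $\kappa>\delta^3$ for every $M$, no packet size lets a policy with the per-step constraint stabilize a plant with $|a|\ge\delta^{-3/2}$. By contrast, sending a packet once every $1/\rho$ steps, for integer $1/\rho$, stabilizes the plant whenever $|a|<M^\rho$ [5]. For $M\ge5$ and small $\rho$, periodic transmission therefore stabilizes strictly more plants than Algorithm 2.

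### C. Constants

The constant in Theorem 3 comes from compactness. It is not explicit, and we do not claim that it is uniform in $M$ or $\delta$. Theorem 4 concerns stability only. Determining the optimal cost under the average constraint, and how closely Algorithm 3 approaches it, is left for future work.

## References

[1] A. Khina, Y. Nakahira, Y. Su, H. Yıldız, and B. Hassibi, "Algorithms for optimal control with fixed-rate feedback," arXiv:1809.04917, 2018.

[2] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[3] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126.

[5] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

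[6] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, vol. 62, pp. 2286–2301, 2017.

[7] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls when time is information," arXiv:1804.00351.

[8] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[10] W. Kreitmeier and T. Linder, "High-resolution scalar quantization with Rényi entropy constraint," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

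[12] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[13] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Mem. Amer. Math. Soc.*, vol. 261, 2019.

[14] S. G. Bobkov and G. P. Chistyakov, "On concentration functions of random variables," *J. Theoret. Probab.*, vol. 28, 2015.
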